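\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\ud}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\M}{\mathsf M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Law}{\mathcal{L}aw}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title[The Computational Complexity of Schr\"odinger Bridge]{The Computational Complexity of Schr\"odinger Bridge with Soft and Hard Constraints}
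\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Schr\"odinger bridge drives a diffusion from one distribution to another at minimal energy, and its soft-constrained version replaces the terminal constraint with a Kullback-Leibler penalty.
We prove that, for every penalty weight (including the hard constraint) and every noise level, approximating the optimal cost within a constant per coordinate is NP-hard, and so is approximate sampling.
This holds even if each marginal is, up to a permutation of coordinates, a product of copies of a fixed Gaussian mixture, so that all scores are explicit. The same marginals make the quadratic Wasserstein distance NP-hard to approximate.
Assuming one-way permutations, we also show that the bridge from a standard Gaussian may have no small circuit although the target has an efficient diffusion model.
On the positive side, the bridge from any log-concave distribution to any bounded target reduces to polynomially many inexact least-squares regressions.
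\end{abstract}
\maketitle

\section{Introduction}

\subsection{Schr\"odinger Bridge and Its Computation}
Let $\mu_0$ and $\mu_T$ be distributions on $\R^d$. Schr\"odinger bridge is the cheapest way, in control energy, to drive a Brownian motion from $\mu_0$ to $\mu_T$.
\citet{garg} introduced the soft-constrained Schr\"odinger bridge (SSB), in which missing the target costs $\beta$ times a Kullback-Leibler (KL) divergence.
When $\mu_0$ is a point mass, they reduced SSB to sampling from one explicit geometric mixture.
For other initial distributions they characterized the optimal control by a Schr\"odinger system and left the design of algorithms open.

The same gap exists for the hard constraint.
For diffusion models, accurate scores of the target give a polynomial-time sampler under very weak assumptions \citep{chen}.
Bridges between two non-degenerate distributions are instead computed by iterative schemes \citep{debortoli,peluchetti,shi}, whose convergence theory mostly counts exact iterations.
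This leaves a basic question: if both marginals are easy, is the bridge between them easy?

\subsection{Overview of This Work}
Our main result, Theorem~\ref{th:np}, answers this question negatively for every $\beta\in(0,\infty]$.
The marginals in the theorem are products of Gaussian mixtures on blocks of fixed size.
Their densities, samples and scores at all noise levels are available in linear time, and they satisfy log-Sobolev inequalities with constants independent of $d$.
The two products merely group the coordinates differently.
Yet it is NP-hard to approximate the value, or to sample, even with an error proportional to $d$.
Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no method has a polynomial-time guarantee under smoothness, isoperimetry and score access alone.

Two further results concern the initial distributions used in generative modeling.
Theorem~\ref{th:gauss} separates bridges from diffusion models when $\mu_0$ is the standard Gaussian, under a cryptographic assumption.
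Theorem~\ref{th:alg} identifies a primitive that does suffice. If $\mu_0$ is log-concave and $\beta=\infty$, bridge matching succeeds with polynomially many regressions, each solved to inverse polynomial accuracy on data that the algorithm generates itself.
The dependence on the noise level is polynomial too, so the reduction extends to unregularized optimal transport.

Section~\ref{sec:form} states the computational problems. Sections~\ref{sec:np}, \ref{sec:gauss} and~\ref{sec:lc} present the three results. Most proofs are given in the Appendix.

\subsection{Related Literature}
The closest hardness result that we know is that of \citet{taskesen}: transport from a product measure to a two-point measure is \#P-hard. That result needs exponentially small error, and its instances can be approximated in pseudo-polynomial time.
The NP-hardness of Wasserstein barycenters \citep{altschuler} needs a growing number of marginals.
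Theorem~\ref{th:np} has two marginals and tolerates a constant error per coordinate.
Its reduction draws on the double subdivision of \citet{poljak} and on the encoding of covering problems in codes by \citet{gmr}.
The proof of Theorem~\ref{th:gauss} borrows from \citet{gupta}, who treated posterior sampling, the idea of storing cryptographic data in the phase of a grid.

Existence and large-penalty limits for soft constraints were studied by \citet{ma}.
The algorithm of Section~\ref{sec:lc} is a discretization of iterative Markovian fitting, due to \citet{peluchetti} and \citet{shi}.
\citet{silveri} proved exponential convergence of its exact iterates when both marginals are strongly or weakly log-concave and the noise is large.
\citet{clp} proved an entropy inequality for a related dynamics, again for large noise outside the Gaussian case.
\citet{gushchin} showed that the Markov property at one intermediate time characterizes the bridge; Theorem~\ref{th:key} is a stability estimate for that characterization.

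\section{Problem Formulation}\label{sec:form}
Let $\mu_0,\mu_T$ have finite second moments, and put $\eps=\sigma^2T$.
We consider
\[
\ud X^u_t=u_t\,\ud t+\sigma\,\ud W_t,\qquad X_0^u\sim\mu_0,
\]
where $u$ is adapted to $X^u$ and has finite expected energy.
We write $H$ for Shannon entropy, $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathcal W_2$ for the quadratic Wasserstein distance.
The norm $\|\cdot\|$ is Euclidean or Hilbert-Schmidt, and $\|Z\|_2^2=\E\|Z\|^2$.

\begin{problem}[SSB, \citealp{garg}]\label{p:value}
For $\beta\in(0,\infty]$, find $V_\beta=\inf_uJ_\beta(u)$, where
\[
J_\beta(u)=\beta\,\KL(\Law(X^u_T),\mu_T)+\E\int_0^T\frac{\|u_t\|^2}{2\sigma^2}\ud t .
\]
For $\beta=\infty$ the first term stands for the constraint $\Law(X_T^u)=\mu_T$.
\end{problem}

Let $\pi_{\rm ref}$ be the law of the endpoints when $u=0$. For a law $\pi$ of $(X_0,X_T)$ with $X_0\sim\mu_0$, set
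\[
\cJ_\beta(\pi)=\KL(\pi,\pi_{\rm ref})+\beta\,\KL(\Law(X_T),\mu_T).
\]
Every control with endpoint law $\pi$ costs at least $\cJ_\beta(\pi)$. Equality is attained by applying the optimal control for a point mass conditionally on $X_0$ \citep{daipra}. Hence $V_\beta=\inf_\pi\cJ_\beta(\pi)$.
We call $\pi$ \emph{$\delta$-optimal} if $\cJ_\beta(\pi)\le V_\beta+\delta$.

On couplings of $\mu_0$ and $\mu_T$, the cost $\cJ_\infty$ differs from $I(X_0;X_T)-\eps^{-1}\E\ip{X_0}{X_T}$ by a constant, provided that $V_\infty<\infty$.
When $\beta=\infty$ we use this last expression to define $\delta$-optimality, which then makes sense for singular targets as well.

\begin{problem}[Approximate sampling]\label{p:sample}
Given $X_0\sim\mu_0$, produce $\hat X_T$ such that $\mathcal W_2^2(\Law(X_0,\hat X_T),\pi)\le\delta$ for some $\delta$-optimal $\pi$.
\end{problem}

Any accurate simulation of a nearly optimal control solves Problem~\ref{p:sample}.
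In complexity statements, $\eps$ and any finite $\beta$ are fixed rational numbers, and real numbers are handled to polynomially many bits.

\section{Hardness of Soft-constrained Schr\"odinger Bridge}\label{sec:np}
We start with a discrete model.
Take a cubic graph with $n$ vertices, $m=3n/2$ edges and independence number $\alpha$.
For a vertex set $S$, let $e(S)$ count the edges inside $S$ and put $\Psi(S)=|S|-e(S)$.
Deleting one endpoint of each such edge shows that $\Psi(S)\le\alpha$.

Create $4n$ \emph{slots}: one for each vertex $v$, and one for each pair $(v,e)$ with $v\in e$.
Fix an integer $q\ge2$. We define two distributions on labelings of the slots.
\begin{itemize}
\item Under $\nu_0$, the labels $\xi_{v,e}$ are independent and uniform on $[q]=\{1,\dots,q\}$, and $\xi_v=(\xi_{v,e})_{e\ni v}\in[q]^3$.
\item Under $\nu_T$, the labels $\zeta_v\in[q]^3$ and $\zeta_e\in[q]$ are independent and uniform, and both slots of an edge $e$ carry the label $\zeta_{v,e}=\zeta_e$.
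\end{itemize}
A slot is \emph{matched} if $\xi$ and $\zeta$ agree there.
Let $\mathsf u$ be the number of unmatched slots and $S$ the set of matched vertices.
If $v$ and $(v,e)$ are both matched, then $\zeta_e$ is a coordinate of $\zeta_v$, which conflicts with their independence under $\nu_T$.
The next lemma quantifies this. Put
\[
\ell=\log q,\qquad g=\min(\beta,1)\,\ell .
\]

\begin{lemma}\label{lm:disc}
Let $\xi\sim\nu_0$ and let $\zeta$ take values in the support of $\nu_T$. Then
\begin{equation}\label{eq:disc}
(3\ell+g)\E\mathsf u-H(\zeta\mid\xi)+\frac g\ell\,\KL(\Law(\zeta),\nu_T)\ge(3\ell+g)m+g\,(n-\E\Psi(S))-8n .
\end{equation}
If $\zeta\sim\nu_T$, then also $\E\mathsf u\ge m+n-\alpha-3n/\ell-2n/q$.
Conversely, some coupling of $\nu_0$ and $\nu_T$ has $\mathsf u\le m+n-\alpha$ and $H(\zeta\mid\xi)=3\ell(n-\alpha)$.
\end{lemma}

\begin{proof}
Let $z$ and $w$ count the edges with zero and with two matched slots. Then
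\[
\mathsf u=(n-|S|)+m+z-w,\qquad \E w\le m/q,
\]
because a doubly matched edge requires two independent labels of $\xi$ to coincide.
Let $b$ count the edges $e$ that have a matched slot $(v,e)$ with $v\in S$. Each edge inside $S$ is counted by $z$ or by $b$, so $z+b\ge e(S)$.

The set of matched slots has entropy at most $4n\log2$.
Given this set and $\xi$, only $n-|S|$ vertex labels and $z$ edge labels of $\zeta$ can vary.
Given this set alone, $b$ edge labels of $\zeta$ are determined by its vertex labels.
As $\nu_T$ is uniform on $q^{3n+m}$ labelings,
\[
H(\zeta\mid\xi)\le\ell\,\E[3(n-|S|)+z]+4n\log2,\qquad
\KL(\Law(\zeta),\nu_T)\ge\ell\,\E b-4n\log2 .
\]
The left side of \eqref{eq:disc} is therefore at least
\[
(3\ell+g)m+g\,\E[n-|S|+z+b]-4\ell m/q-8n\log2,
\]
which gives \eqref{eq:disc}. If $\zeta\sim\nu_T$, then $\E b\le3n/\ell$, and the second claim follows from $z\ge e(S)-b$.

For the converse, fix a maximum independent set. Put $\zeta_v=\xi_v$ on this set and draw the other $\zeta_v$ afresh. For each edge $e$, choose an endpoint $v$ outside the set and put $\zeta_e=\xi_{v,e}$. No variable $\xi_{v,e}$ is used twice, so $\zeta\sim\nu_T$, and the two stated properties are immediate.
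\end{proof}

Now represent a label $j$ by $A$ times the $j$th standard basis vector of $\R^q$ or $\R^{q^3}$, where $A^2=\eps(3\ell+g)$.
Concatenating over the slots maps a labeling $\xi$ to a point $a(\xi)\in\R^d$, with $d=n(q^3+3q)$.
For a small $s>0$, let
\begin{equation}\label{eq:marg}
\mu_0=(a_\#\nu_0)*\cN(0,sI),\qquad\mu_T=(a_\#\nu_T)*\cN(0,sI).
\end{equation}
The law $\mu_0$ is a product over the vertices, each taken with its three adjacent slots; we group these factors in pairs.
The law $\mu_T$ is a product over vertices and edges; we group two vertices with three edges.
Each marginal is then a product of $n/2$ identical blocks of dimension $k=2q^3+6q$, and the graph enters only through the ordering of the coordinates.

\begin{theorem}\label{th:np}
Fix $\eps>0$ and $\beta\in(0,\infty]$. There exist $k$, $c>0$ and two finite Gaussian mixtures $\rho_0,\rho_T$ on $\R^k$, all of whose components have the same covariance $sI$, with the following property.
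Let the input be a permutation $P$ of $d=kN$ coordinates, and set
\[
\mu_0=\rho_0^{\otimes N},\qquad\mu_T=P_\#\rho_T^{\otimes N}.
\]
\begin{enumerate}[(i)]
\item It is NP-hard to compute $V_\beta$ within additive error $cd$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves Problem~\ref{p:sample} with $\delta=cd$.
\item For the mixtures associated with $\beta=\infty$, it is NP-hard to approximate $\mathcal W_2(\mu_0,\mu_T)$ within a factor $1+c$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\begin{remark}
Both marginals, and their convolutions with any isotropic Gaussian, have closed-form densities and scores that cost $O(d)$ operations. The scores are Lipschitz uniformly in $d$.
The log-Sobolev constants are also independent of $d$, by \citet{zimmermann} and tensorization.
If $\mu_0$ is replaced by a point mass, Problem~\ref{p:value} splits into $N$ problems of fixed dimension. So the difficulty comes entirely from the general initial condition.
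\end{remark}

\begin{remark}
The time series problem of \citet{garg} contains Problem~\ref{p:value} and inherits its hardness.
Also, $d$ is linear in $n$. An algorithm running in time $2^{o(d)}$ would thus approximate the independence number of cubic graphs, at an accuracy that is NP-hard, in time $2^{o(n)}$.
\end{remark}

\section{Gaussian Initial Distribution}\label{sec:gauss}
Theorem~\ref{th:np} says that a good control is hard to find. For a Gaussian $\mu_0$ we show that a good sampler may not even have a short description.
By a \emph{one-way permutation} we mean a polynomial-time computable family of bijections $f\colon\{0,1\}^n\to\{\pm1\}^n$ such that no polynomial-size family of randomized circuits inverts $f$ on a uniform input with probability at least $1/2$ for all large $n$.

\begin{theorem}\label{th:gauss}
Assume that a one-way permutation exists, and fix $\eps>0$ and $p\ge1$.
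For large even $d$ there are distributions $\mu_T$ on $\R^d$, samplable in polynomial time and supported in balls of polynomial radius, such that the following hold.
\begin{enumerate}[(i)]
\item Let $f_\tau$ be the density of $\mu_T*\cN(0,\tau^2I)$. There is a polynomial-time computable $\hat s_\tau$ with $\tau^2\int\|\hat s_\tau-\nabla\log f_\tau\|^2f_\tau\le d^{-p}$ for every $\tau>0$.
\item For $\mu_0=\cN(0,I)$ and $\beta=\infty$, no polynomial-size family of randomized circuits solves Problem~\ref{p:sample} with $\delta=d^{-3}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\section{Log-concave Initial Distributions}\label{sec:lc}
By Theorem~\ref{th:gauss}, the score of the target is not enough to compute the bridge. We now show that the ability to solve \emph{new} regression problems is enough.

Let $\beta=\infty$, let $\mu_0$ be log-concave with $\|X_0\|_2\le M$, and let $\mu_T$ be any distribution on the ball of radius $R$.
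Enlarging $R$ if necessary, assume that $L=MR/\eps\ge1$.
Put $X=X_0/M$ and $Y=MX_T/\eps$, so that $\|X\|_2\le1$ and $\|Y\|\le L$.
The Brownian bridge from $X_0$ to $X_T$, multiplied by $T/(M(T-t))$ and read in the time $r=\eps t/(M^2(T-t))$, is
\begin{equation}\label{eq:U}
U_r=X+rY+B_r,\qquad r\ge0,
\end{equation}
where $B$ is a standard Brownian motion independent of $(X,Y)$.
For any square-integrable pair, define
\[
F(X,Y)=I(X;Y)-\E\ip XY,\qquad\Delta(X,Y)=F(X,Y)-\inf F,
\]
where the infimum is over pairs with the same marginals.
Thus $\delta$-optimality means $\Delta\le\delta$. For bounded $Y$, $\Delta$ equals the KL divergence from $\Law(X,Y)$ to the optimal coupling (Lemma~\ref{lm:delta}).

The algorithm has a step size $\theta$ and a horizon $\bar r=J\theta$.
It starts from an independent pair $(X,Y^0)$ with the prescribed marginals. Round $n$ has two steps.
\begin{enumerate}
\item Form $U$ from $(X,Y^n)$ by \eqref{eq:U}. For $0\le j<J$, regress $Y^n$ on $U_{j\theta}$ to obtain a function $\hat m_j$ with $\|\hat m_j\|\le L$.
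\item Starting from $\hat U_0=X$, run $\hat U_{(j+1)\theta}=\hat U_{j\theta}+\theta\hat m_j(\hat U_{j\theta})+\cN(0,\theta I)$. Let $Y^{n+1}$ be the projection of $\hat U_{\bar r}/\bar r$ onto the ball of radius $L$.
\end{enumerate}
We treat the fitted functions as fixed, and assume only a bound on their excess risk:
\begin{equation}\label{eq:risk}
\frac1J\sum_{j<J}\E\big\|\hat m_j(U_{j\theta})-\E[Y^n\mid U_{j\theta}]\big\|^2\le\eta .
\end{equation}

\begin{theorem}\label{th:alg}
There is an absolute constant $C$ such that, for every $\delta\in(0,1/2)$, one can choose $\theta$,
\[
n\le\big(L(d+\log(1/\delta))\big)^C\quad\text{and}\quad J\le(Ld/\delta)^C
\]
with the following property. If \eqref{eq:risk} holds in each round with $\eta=(Ld/\delta)^{-C}$, then there is a random vector $\tilde Y$ with the prescribed terminal law such that
\[
\|Y^n-\tilde Y\|_2\le\delta,\qquad\Delta(X,\tilde Y)\le\delta .
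\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lc}.\end{proof}

\begin{remark}[Unregularized transport]
For $0<t\le R$, split the ball of radius $R$ into at most $(3R/t)^d$ cells of diameter at most $2t$. Take an optimal transport coupling and resample $X_T$ within its cell. The new coupling has mutual information at most $d\log(3R/t)$, and $\E\ip{X_0}{X_T}$ decreases by at most $2Mt$. Hence every $1$-optimal coupling satisfies
\[
\E\|X_0-X_T\|^2\le\mathcal W_2^2(\mu_0,\mu_T)+4Mt+2\eps\,(d\log(3R/t)+1).
\]
Taking $t$ and $\eps$ polynomially small, we see that polynomially many inexact regressions also compute optimal transport from a log-concave distribution.
\end{remark}

An exact round lowers $\Delta$ by at least $I(X;Y\mid U_r)$, for every $r$. The main step is to show that this quantity cannot be small far from the bridge.

\begin{theorem}\label{th:key}
There is an absolute constant $C$ with the following property. Let $X$ be log-concave, $\|X\|_2\le1$, $\|Y\|\le L$ with $L\ge1$, and $I(X;Y)<\infty$. For $K\ge Cd$ and $r=1/(L^2K)$,
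\[
\Delta(X,Y)\le(LK)^C\big(I(X;Y\mid U_r)+e^{-K/C}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lc}.\end{proof}

\begin{example}
Log-concavity cannot be dropped. In $\R^2$, let $X=\pm e_1$ and $Y=\pm L(e_1+e_2)/\sqrt2$ with independent uniform signs. Then $\Delta\ge L/\sqrt2-\log2$.
With error probability at most $e^{-L/4}$, the sign of $\ip{U_r}{e_1-e_2}$ reveals $X$ when $r\le1/L$, and the sign of $\ip{U_r}{e_2}$ reveals $Y$ when $r\ge1/L$.
So $I(X;Y\mid U_r)$ is exponentially small in $L$, uniformly in $r$.
\end{example}

\section{Concluding Remarks}
Tractable marginals do not make Schr\"odinger bridge tractable, and no fixed softening of the terminal constraint changes this.
Our lower bounds are worst-case statements, and the block size in Theorem~\ref{th:np} is large.
Theorem~\ref{th:alg} counts regressions but does not bound their cost, and we have not optimized its exponents.
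It remains open whether Theorem~\ref{th:gauss} can be based on NP-hardness, and which additional primitive gives an analogue of Theorem~\ref{th:alg} for finite $\beta$.

\clearpage
\begin{center}\Large\textbf{APPENDIX}\end{center}
\appendix

\section{Auxiliary Results}
We use three standard facts.
\begin{enumerate}[(F1)]
\item By Pinsker's inequality, the squared distance between the means of two laws on the ball of radius $L$ is at most $2L^2$ times their KL divergence. In particular,
$\E\|\E[Y\mid Z,Z']-\E[Y\mid Z]\|^2\le2L^2I(Y;Z'\mid Z)$ if $\|Y\|\le L$.
\item For every kernel $Q$, $I(Y;Z'\mid Z)\le\E\,\KL(\Law(Y\mid Z,Z'),Q(\cdot\mid Z))$. Hence $I(Y;Z'\mid Z)$ is at most the divergence from $\Law(Y,Z,Z')$ to any law that makes $Y$ and $Z'$ conditionally independent given $Z$.
\item Consider two processes with the same initial law, unit diffusion coefficient and bounded adapted drifts $b,b'$. By Girsanov's theorem, the divergence between their laws is $\frac12\E\int\|b-b'\|^2$, with the expectation taken under the first.
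\end{enumerate}

For a probability measure $\kappa$, write $\kappa_{u,r}(\ud y)\propto e^{\ip uy-r\|y\|^2/2}\kappa(\ud y)$ and $\kappa_u=\kappa_{u,0}$.

\begin{lemma}\label{lm:delta}
Let $\|X\|_2\le1$, and let $Y,Y'$ be square integrable.
\begin{enumerate}[(i)]
\item If the log-Laplace transform $\Lambda_\kappa$ of $\kappa$ grows at most quadratically, then
\[
\Delta(X,Y)\le\E\,\KL(\Law(Y\mid X),\kappa_X).
\]
If $\|Y\|\le L$, the optimal coupling has conditional laws $\kappa_x$ for some $\kappa$ on the same ball, and equality holds for this $\kappa$.
\item If $Y'$ is independent of $X$ given $Y$, then $\Delta(X,Y')\le\Delta(X,Y)+2\|Y-Y'\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The right side in (i) equals $F(X,Y)+\KL(\Law(Y),\kappa)+\E\Lambda_\kappa(X)$. It is non-negative for every coupling, and its last two terms depend only on the marginals. This proves the inequality.
The form of the optimal coupling is the existence of Schr\"odinger potentials \citep[Theorem 4.2]{nutz}. For that $\kappa$ the expression vanishes at the optimum, which gives equality.

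For (ii) we argue as in \citet{eckstein}. Data processing gives $F(X,Y')\le F(X,Y)+\|Y-Y'\|_2$. Applying the kernel $\Law(Y\mid Y')$ to an arbitrary coupling shows likewise that the infimum of $F$ for $Y$ exceeds that for $Y'$ by at most $\|Y-Y'\|_2$.
\end{proof}

Let $\|Y\|\le L$, let $U$ be given by \eqref{eq:U}, and let $\kappa$ live on the ball of radius $L$.
By Bayes' formula, the law of $Y$ given $(U_t)_{t\le r}$ depends only on $(X,U_r)$. So $U$ has drift $\bar m_r=\E[Y\mid X,U_r]$ in its own filtration.
Let $\P^\kappa$ denote the same model with $Y$ drawn from $\kappa_X$.
There the posterior is $\kappa_{U_r,r}$, and the drift is its mean $m_r^\kappa(U_r)$.
Set $D_\kappa(r)=\E\,\KL(\Law(Y\mid X,U_r),\kappa_{U_r,r})$.
Applying the chain rule to the law of $(Y,(U_t)_{t\le r})$ and using (F3), we get
\begin{equation}\label{eq:chain}
D_\kappa(0)=\frac12\int_0^r\E\|\bar m_t-m_t^\kappa(U_t)\|^2\ud t+D_\kappa(r).
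\end{equation}

The next lemma says that a map whose Jacobian is positive definite up to a small average error is close to the gradient of a globally convex function. The Jacobian computation follows the transport proofs of \citet{cordero}.

\begin{lemma}\label{lm:rigid}
Let $\Omega\subset\R^d$ be bounded, open and convex. Let $\lambda$ be the probability measure on $\Omega$ with density proportional to $e^{-W}$, where $W$ is smooth on $\R^d$ and $\nabla^2W\succeq2aI$, $a>0$.
Let $\Phi\colon\R^d\to\R^d$ be smooth, and let $N$ be a matrix field on $\Omega$ such that $\nabla\Phi-N$ is symmetric and $\nabla\Phi-N\succeq aI$.
Suppose that $\Lambda\ge2$ bounds $1/a$, the diameter of $\Omega$, and the Lipschitz constants of $\Phi$ and $N$ on $\Omega$.
Then some convex Lipschitz function $\varphi$ satisfies
\[
\int\|\Phi-\nabla\varphi\|^2\ud\lambda\le\Lambda^C\int\|N\|^2\ud\lambda
\]
with an absolute constant $C$.
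\end{lemma}
\begin{proof}
Put $\mathcal E=\int\|N\|^2\ud\lambda$ and $\mathcal B=\{\|N\|>a/4\}$, so that $\lambda(\mathcal B)\le16\mathcal E/a^2$.
The diameter of $\Phi(\Omega)$ is at most $\Lambda^2$. Thus a linear $\varphi$ works if $\lambda(\mathcal B)>1/2$, and we assume otherwise.

Let $\chi=\min\{1,(2-4\|N\|/a)_+\}$ and $\lambda'=\chi^2\lambda/Z$, where $Z\in[1/2,1]$ normalizes. Denote the density of $\lambda'$ by $p$.
Almost everywhere, $\|\nabla\chi\|\le(4\Lambda/a)\mathbf 1_{\mathcal B}$.
Where $\chi>0$, the symmetric part $\Sigma$ of $\nabla\Phi$ satisfies $\Sigma\succeq(a/2)I$. Hence $\nabla\Phi$ is invertible there, and by the area formula $\Phi_\#\lambda'$ has a density $p'$ with
\[
p'(\Phi(u))\ge p(u)/|\det\nabla\Phi(u)| .
\]

We use Brenier's theorem and McCann's Jacobian equation \citep[Theorems 2.12 and 4.8]{villani}. They give convex functions $\psi,\varphi$ such that $\nabla\psi$ pushes $p'$ to $p$ and, $p'$-almost everywhere,
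\[
\nabla\varphi\circ\nabla\psi=\mathrm{id},\qquad p'=p(\nabla\psi)\det\nabla^2\psi,
\]
where $\nabla^2\psi$ is the Alexandrov Hessian.
We may take $\psi$ and $\varphi$ finite on $\R^d$, with gradients in $\bar\Omega$ and in the closed convex hull of $\Phi(\Omega)$ respectively.

The map $S=\nabla\psi\circ\Phi$ preserves $\lambda'$. We show that it is close to the identity.
Put $\Gamma=\nabla^2\psi\circ\Phi$. For antisymmetric $Q$ one has $\log\det(I+Q)\le\|Q\|^2/2$, and the antisymmetric part of $\nabla\Phi$ is that of $N$. Therefore, $\lambda'$-almost everywhere,
\[
\log\frac{p}{p\circ S}\le\log\big(\det\Gamma\,|\det\nabla\Phi|\big)
\le\log\det(\Gamma\Sigma)+\frac{2\|N\|^2}{a^2}
\le\tr(\Gamma\Sigma)-d+\frac{2\|N\|^2}{a^2}.
\]
The last step uses that $\Gamma\Sigma$ has non-negative eigenvalues.
As $p$ is bounded with bounded support, $\log p$ is $\lambda'$-integrable, and the left side integrates to zero. Thus
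\begin{equation}\label{eq:trace}
\int(\tr(\Gamma\Sigma)-d)\,\ud\lambda'\ge-4\mathcal E/a^2 .
\end{equation}

Let $\psi_j$ be mollifications of $\psi$ and $S_j=\nabla\psi_j\circ\Phi$. These maps are smooth and take values in $\bar\Omega$.
We have $S_j\to S$ and $0\le\operatorname{div}S_j\to\tr(\Gamma\Sigma)$ $\lambda'$-almost everywhere.
By convexity, $S_j(u)-u$ has non-positive outward normal component on $\partial\Omega$. The divergence theorem gives
$\int_\Omega(\operatorname{div}S_j-d)\,p\le-\int_\Omega\ip{S_j-u}{\nabla p}$.
By Fatou's lemma and \eqref{eq:trace},
\[
-\frac{4\mathcal E}{a^2}\le\int\ip{S-u}{\nabla W}\,\ud\lambda'-\frac2Z\int\chi\ip{S-u}{\nabla\chi}\,\ud\lambda .
\]
Let $e^2=\int\|S-u\|^2\ud\lambda'$. Since $\ip{S-u}{\nabla W(u)}\le W(S)-W(u)-a\|S-u\|^2$ and $S$ preserves $\lambda'$, the first integral is at most $-ae^2$. Hence
\[
ae^2\le4\mathcal E/a^2+2e\Big(2\int\|\nabla\chi\|^2\ud\lambda\Big)^{1/2},
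\]
which implies $e^2\le\Lambda^C\mathcal E$. Finally $\nabla\varphi\circ S=\Phi$, so
\[
\int\|\nabla\varphi-\Phi\|^2\ud\lambda'=\int\|\Phi-\Phi\circ S\|^2\ud\lambda'\le\Lambda^2e^2 .
\]
Outside $\mathcal B$ we have $\lambda\le\lambda'$, and on $\mathcal B$ we have $\|\nabla\varphi-\Phi\|\le\Lambda^2$. The claim follows.
\end{proof}

\section{Proofs for the Hardness Results}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{th:np}]
The independence number of cubic graphs is NP-hard to approximate within some constant factor larger than one \citep{chlebik}. Since $\alpha\ge n/4$, there is $c_0>0$ such that computing $\alpha$ within additive error $c_0n$ is NP-hard.

We use the marginals \eqref{eq:marg}. The constants are chosen in the order $q$ (large), $s$ (small), $c$ (small), and none depends on the graph.
Put $v=(1+\beta)/\beta$ and $c_\beta=(1+\beta)\log v$, with $v=c_\beta=1$ if $\beta=\infty$. Define
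\[
V^\circ=\frac d2\Big(\log\frac\eps s-c_\beta\Big)+(3\ell+g)m+gn,
\]
which is a fixed multiple of $n$.
Whenever the quantities involved are finite,
\begin{align}
\KL(\pi,\pi_{\rm ref})&=\frac{\E\|X_0-X_T\|^2}{2\eps}+\frac d2\log(2\pi\eps)-h(X_T\mid X_0),\label{eq:klref}\\
-h(Z)+\beta\KL(\Law(Z),\cN(0,I))&=(1+\beta)\mathcal K(Z)-\frac d2\big(\log(2\pi)+c_\beta\big),\label{eq:gausspart}
\end{align}
where $\mathcal K(Z)=\KL(\Law(Z),\cN(0,vI))$. When $\beta=\infty$, $Z$ will be standard normal and the divergence terms in \eqref{eq:gausspart} are omitted.

\emph{Step 1: lower bound.}
Let $(X_0,X_T)\sim\pi$ with $\cJ_\beta(\pi)<\infty$.
Draw $\xi$ from the posterior law of the label given $X_0$ in the mixture $\mu_0$. Independently, draw $\zeta$ from the posterior law of the label given $X_T$ in the mixture $\mu_T$. Write
\[
X_0=a(\xi)+\sqrt sZ_0,\quad X_T=a(\zeta)+\sqrt sZ,\quad D=a(\xi)-a(\zeta),\quad D'=\sqrt s(Z_0-Z).
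\]
Then $\xi\sim\nu_0$, $Z_0$ is standard normal, $X_0-X_T=D+D'$, and $\|D\|^2/(2\eps)=(3\ell+g)\mathsf u$.
Adjoining $\zeta$ in this way does not change the terminal divergence. Under the mixture $\mu_T$, the label and the noise are independent, so
\[
\KL(\Law(X_T),\mu_T)\ge\KL(\Law(\zeta),\nu_T)+\KL(\Law(Z),\cN(0,I)).
\]
Since $\xi$ and $\zeta$ are independent given $X_0$,
\[
h(X_T\mid X_0)\le H(\zeta\mid X_0)+h(X_T\mid X_0,\zeta)\le H(\zeta\mid\xi)+h(Z)+\frac d2\log s .
\]
Combining these bounds with \eqref{eq:klref}, \eqref{eq:gausspart}, \eqref{eq:disc} and $\beta\ge g/\ell$ gives
\[
\cJ_\beta(\pi)\ge V^\circ-g\,\E\Psi(S)-8n+\mathcal K(Z)-\|D\|_2\|D'\|_2/\eps .
\]
We have $\|D\|^2\le8A^2n$ and $\|D'\|_2^2\le2s(d+\|Z\|_2^2)$. The Donsker-Varadhan inequality, applied to $\|Z\|^2/(4v)$, gives $\|Z\|_2^2\le v(4\mathcal K(Z)+2d)$.
Hence, for $s\le1$ and a constant $C_1$ depending only on $\beta,\eps,q$,
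\[
\|D\|_2\|D'\|_2/\eps+16gA^{-2}\|D'\|_2^2\le C_1\sqrt s\,(\mathcal K(Z)+n).
\]
Choosing $s$ with $C_1\sqrt s\le1$, we obtain
\begin{equation}\label{eq:lower}
\cJ_\beta(\pi)\ge V^\circ-g\big(\E\Psi(S)-16A^{-2}\|D'\|_2^2\big)-9n .
\end{equation}

\emph{Step 2: upper bound.}
Take the coupling $(\xi,\zeta)$ from the last part of Lemma~\ref{lm:disc}. Define $X_0,X_T$ by the formulas above, now with $Z_0\sim\cN(0,I)$ and $Z\sim\cN(0,vI)$ independent of each other and of the labels.
Then $\KL(\Law(X_T),\mu_T)\le\KL(\Law(Z),\cN(0,I))$ and $\E\|X_0-X_T\|^2=\|D\|_2^2+s(1+v)d$. Moreover,
\[
h(X_T\mid X_0)\ge h(X_T\mid\xi)\ge h(Z)+\frac d2\log s+H(\zeta\mid\xi)-H(\zeta\mid X_T).
\]
For small $s$, we have $s(1+v)d/(2\eps)\le n$, and Fano's inequality applied slot by slot gives $H(\zeta\mid X_T)\le n$.
Now \eqref{eq:klref} and \eqref{eq:gausspart} bound the cost by $V^\circ-g\alpha+2n$. Together with \eqref{eq:lower} and $\Psi\le\alpha$,
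\begin{equation}\label{eq:value}
V^\circ-g\alpha-9n\le V_\beta\le V^\circ-g\alpha+2n .
\end{equation}
Choose $q$ so that $g\ge100/c_0$. If $c$ is small, an estimate of $V_\beta$ within $cd$ determines $\alpha$ within $c_0n$. This proves (i).

\emph{Step 3: sampling.}
Let $(\hat X_0,\hat X_T)$ be the input and output of a sampler. Couple it with a $\delta$-optimal pair $(X_0,X_T)$ at mean squared distance at most $\delta$, and attach labels to the latter as in Step 1.
Let $\hat S$ consist of the vertices whose slot in $\hat X_0-\hat X_T$ has norm at most $A/2$.
A slot of $D$ has norm $0$ if it is matched and $\sqrt2A$ otherwise. Therefore
\[
\E|\hat S\triangle S|\le4A^{-2}\|\hat X_0-\hat X_T-D\|_2^2\le8A^{-2}\|D'\|_2^2+16A^{-2}\delta .
\]
Adding or removing one vertex changes $\Psi$ by at most $2$. By \eqref{eq:lower} and \eqref{eq:value},
\[
\E\Psi(\hat S)\ge\alpha-(11n+\delta)/g-32\delta/A^2\ge\alpha-c_0n/3
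\]
for $\delta=cd$ with $c$ small. As $\Psi(\hat S)\le\alpha$, Markov's inequality shows that $\Psi(\hat S)$ is within $c_0n$ of $\alpha$ with probability at least $2/3$. This proves (ii).

\emph{Step 4: the Wasserstein distance.}
By Lemma~\ref{lm:disc}, $\mathcal W_2^2(a_\#\nu_0,a_\#\nu_T)/(2A^2)$ is within $3n/\ell+2n/q$ of $m+n-\alpha$.
Smoothing changes $\mathcal W_2$ by at most $2\sqrt{sd}$.
So for large $q$ and small $s$, $\mathcal W_2^2(\mu_0,\mu_T)/(2A^2)$ is within $c_0n/2$ of $m+n-\alpha\le5n/2$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Let $d=2n$ and let $f$ be a one-way permutation. We choose integers $\Lambda,N,b$ in this order, each polynomial in $n$, with $N$ a power of two.
Let $K$ and $\Theta$ be independent and uniform on $[N]^n$ and $\{0,1\}^n$. Define
\[
Y'=\Lambda(2K-\Theta),\qquad Y''=f(\Theta),\qquad\mu_T=\Law(bY),\quad Y=(Y',Y'').
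\]
The coordinates of $Y'/\Lambda$ are independent and uniform on $[2N]$, and their parities determine $\Theta$.

\emph{Part (ii).}
Write $X_0=(X',X'')$. Over all couplings, $\E\ip{X'}{Y'}$ is maximized by coupling each coordinate monotonically; call the maximum $m'$. Also $\E\ip{X''}{Y''}\le m''=\E\sum_i|X_i''|$.

Divide $\R$ into $N$ consecutive intervals of equal Gaussian mass. Let $K_i$ be the index of the interval containing $X_i'$, and let $\Theta=f^{-1}(\sign X'')$.
This is a coupling with the right marginals, and it attains $m''$.
It differs from the monotone coupling only in the bits $\Theta_i$, which have conditional mean $1/2$ given $K_i$ in both couplings. So it falls short of $m'$ by at most
\[
n\Lambda\,\E\big|X_1'-\E[X_1'\mid K_1]\big|=O(n\Lambda N^{-1/2}).
\]
Choose $N$ of order $n^4\Lambda^2$ so that this is at most $1/(100n)$.
Every coupling has mutual information in $[0,n\log(2N)]$. Choose $b$ with $\eps(n\log(2N)+1)/b\le1/(100n)$.
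Then every $1$-optimal coupling has $\E\ip{X_0}{Y}\ge m'+m''-1/(50n)$, and hence
\[
\E\sum_i2|X_i''|\,\mathbf 1\{Y_i''\ne\sign X_i''\}\le\frac1{50n}.
\]
Put $t=1/(10n)$. With probability at least $0.8$, all $|X_i''|$ exceed $t$ and $Y''=\sign X''$.

Suppose that a circuit solves Problem~\ref{p:sample} with $\delta=d^{-3}$. Given a uniform $z\in\{\pm1\}^n$, feed it a standard Gaussian vector whose second half has signs $z$.
With probability $1-O(1/n)$, its input and output lie within distance $t$ of a $\delta$-optimal pair.
On the intersection of these events, $f(\Theta)=z$, and rounding the first half of the output to the grid $b\Lambda\mathbb Z^n$ reveals $\Theta$. This inverts $f$ with probability at least $1/2$ for large $n$, a contradiction.

\emph{Part (i).}
The error in (i) is invariant under scaling, so take $b=1$. Write $O=(O',O'')=Y+\tau G$ with $G=(G',G'')$ standard normal.
Since $\tau\nabla\log f_\tau(O)=-\E[G\mid O]$, it suffices to approximate $\E[G\mid O]$ in mean square.

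If $\tau\le\sqrt\Lambda$, round $O'$ to $\Lambda[2N]^n$, read off the parities and apply $f$. This gives $\hat Y$, and we use $(O-\hat Y)/\tau$. The mean squared error is at most
\[
\tau^{-2}\E\|\hat Y-Y\|^2\le8n(\Lambda N)^2\cdot2n\,\tau^{-2}e^{-\Lambda^2/(8\tau^2)}\le16n^2\Lambda N^2e^{-\Lambda/8}
\]
for $\Lambda\ge8$.

If $\tau>\sqrt\Lambda$, use $(\E[G'\mid O'],O''/\tau)$. Each coordinate of the first half is a ratio of two sums of $2N$ terms.
The error in the second half is at most $n/\tau^2\le n/\Lambda$.
For the first half, (F2) with $Q=\cN(0,\tau^2I)$ gives $I(O'';G'\mid O')\le n/(2\Lambda)$.
Clip each coordinate of $G'$ at $\pm\Lambda^{1/4}$. Applying (F1) to the clipped vector and bounding the remainder by its second moment, we get
\[
\E\|\E[G'\mid O]-\E[G'\mid O']\|^2\le2n^2\Lambda^{-1/2}+2ne^{-\sqrt\Lambda/2}.
\]
All these errors are below $d^{-p}/2$ when $\Lambda$ is a sufficiently large power of $n$.
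\end{proof}

\section{Proofs for Log-concave Initial Distributions}\label{app:lc}

\begin{proof}[Proof of Theorem~\ref{th:key}]
Here $C$ denotes absolute constants, and $\poly$ denotes quantities bounded by $(LK)^C$.
Write $U=U_r$, $i=I(X;Y\mid U)$ and $\pi=\Law(X,Y)$, with marginals $\mu,\nu$.

\emph{Step 1: a convex set of typical points.}
Let $e^{-V}$ be the density of $X+B_r$, and $\mu_u(\ud x)\propto e^{-\|u-x\|^2/(2r)}\mu(\ud x)$.
Then $V$ is smooth, $0\preceq\nabla^2V\preceq I/r$, and $\mu_u$ has mean $u-r\nabla V(u)$. Set
\[
\Omega=\{u\colon V(u)<\min V+K,\ \|u\|<K\}.
\]
If $u_0$ minimizes $V$, convexity gives $\int e^{-(V(u)+V(u_0))/2}\ud u\le\int e^{-V((u+u_0)/2)}\ud u=2^d$.
Also $\|X+B_r\|_2^2\le2$, so Borell's lemma for log-concave vectors gives $\P(\|X+B_r\|\ge K)\le Ce^{-K/C}$.
By Markov's inequality and $K\ge Cd$, we conclude that $\P(X+B_r\notin\Omega)\le e^{-K/C}$, which we may assume is at most $1/2$.

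On $\Omega$ we have $\|\nabla V\|^2\le2K/r$, that is, $\|r\nabla V\|\le\sqrt2/L$.
The measure $\mu_u$ is $r^{-1}$-strongly log-concave. So its covariance is at most $rI$, and $1$-Lipschitz functions are sub-Gaussian under it with variance proxy $r$ \citep{bgl}. Hence, for $u\in\Omega$,
\begin{equation}\label{eq:mom}
\int\|x-u\|\,\mu_u(\ud x)\le3/L,\qquad\int e^{L\|x-u\|+\|x-u\|^2}\mu_u(\ud x)\le C .
\end{equation}
The law of $(U,X,Y)$ is
\[
e^{\ip{u-x}y-r\|y\|^2/2}\;e^{-V(u)}\ud u\,\mu_u(\ud x)\,\pi(\ud y\mid x).
\]
Let $\rho$ be the density of $U$. By \eqref{eq:mom} and Jensen's inequality, for $u\in\Omega$,
\begin{equation}\label{eq:compare}
C^{-1}\le\rho(u)e^{V(u)}\le C,\qquad\E\big[e^{\|X-u\|^2}\mid U=u\big]\le C .
\end{equation}
The factor $e^{\ip{u-x}y-r\|y\|^2/2}$ has second moment at most $e^{rL^2}\le e$ under the law of $(X+B_r,X,Y)$. The Cauchy-Schwarz inequality gives $\P(U\notin\Omega)\le Ce^{-K/C}$.

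\emph{Step 2: the regression function is nearly monotone.}
Define
\[
m(u)=\E[Y\mid U=u],\qquad\mathsf s(u,y)=\frac{\E[X\mid U=u,Y=y]-\E[X\mid U=u]}r .
\]
A law $Q$ with $\int e^{\|x-u\|^2}\ud Q\le C$ satisfies $\mathcal W_1^2(\cdot,Q)\le C'\KL(\cdot,Q)$ \citep{bolley}. Applying this to $Q=\Law(X\mid U=u)$ and integrating yields
\begin{equation}\label{eq:s}
\E\big[\|\mathsf s(U,Y)\|^2;\,U\in\Omega\big]\le\poly\cdot i .
\end{equation}
The laws of $(X,Y)$ given $U=u$ form an exponential family in $u$ with sufficient statistic $X/r+Y$.
Let $p(y\mid u)$ be the density of $\Law(Y\mid U=u)$ with respect to $\nu$. It is smooth and positive in $u$, and differentiation gives
\[
\nabla_u\log p(y\mid u)=\mathsf s(u,y)+y-m(u),\qquad\nabla m(u)=\Cov(Y\mid U=u)+N(u),
\]
where $N(u)=r^{-1}\Cov(Y,X\mid U=u)=\E[Y\,\mathsf s(u,Y)^\top\mid U=u]$.
In particular, $\|N(u)\|^2\le L^2\E[\|\mathsf s\|^2\mid U=u]$.
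The derivatives of $m$ and $N$ are conditional cumulants of $(X/r,Y)$ of order at most three. By \eqref{eq:compare}, both functions are $\poly$-Lipschitz on the convex set $\Omega$.

Put $a=K^{-2}$ and $\lambda\propto e^{-V(u)-a\|u\|^2}\mathbf 1_\Omega(u)\,\ud u$. On $\Omega$, the density of $\lambda$ is within constant factors of $\rho$.
Lemma~\ref{lm:rigid}, applied to $\Phi(u)=m(u)+au$, and \eqref{eq:s} give a convex $\varphi$ with
\begin{equation}\label{eq:phi}
\int\|\Phi-\nabla\varphi\|^2\ud\lambda\le\poly\cdot i .
\end{equation}

\emph{Step 3: the posteriors are nearly exponential tilts.}
Let $\pi'(\ud u,\ud y)=\lambda(\ud u)p(y\mid u)\nu(\ud y)$, with second marginal $\nu'$. Define probability measures
\[
Q_y(\ud u)\propto e^{\ip uy-\varphi(u)+a\|u\|^2/2}\lambda(\ud u),\qquad Q(\ud u,\ud y)=Q_y(\ud u)\nu'(\ud y).
\]
Each $Q_y$ is $a$-strongly log-concave, so the divergence to $Q_y$ is at most $1/(2a)$ times the relative Fisher information \citep{bgl}. Moreover,
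\[
\nabla_u\log\frac{\ud\pi'(\cdot\mid y)}{\ud Q_y}=\mathsf s(u,y)+\nabla\varphi(u)-\Phi(u).
\]
By \eqref{eq:s} and \eqref{eq:phi}, $\KL(\pi',Q)\le\poly\cdot i$.
Under $Q$, the law of $y$ given $u$ is $\kappa'_u$ for a probability measure $\kappa'$ on the ball. The chain rule gives
\begin{equation}\label{eq:in}
\E\big[\KL(\Law(Y\mid U),\kappa'_U);\,U\in\Omega\big]\le\poly\cdot i .
\end{equation}

To handle $U\notin\Omega$, let $\kappa''\propto\kappa'+e^{-3LK}\nu$.
For $\|u\|<K$ we have $\kappa''_u\ge\kappa'_u/(1+e^{-LK})$, so replacing $\kappa'$ by $\kappa''$ adds at most $e^{-K}$ to \eqref{eq:in}.
For every $u$ we have $\kappa''_u\ge\frac12e^{-3LK-2L\|u\|}\nu$ and $p(y\mid u)\le e^{b(u)}$, where $b(u)=\log((2\pi r)^{-d/2}/\rho(u))\ge0$. Thus
\[
\KL(\Law(Y\mid U=u),\kappa''_u)\le b(u)+3LK+2L\|u\|+1 .
\]
Now $\|U\|_2\le C$ and $\E e^{b(U)-\|U\|}=(2\pi r)^{-d/2}\int e^{-\|u\|}\ud u\le e^{\poly}$. So the right side has second moment at most $\poly$. By the Cauchy-Schwarz inequality,
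\begin{equation}\label{eq:all}
\E\,\KL(\Law(Y\mid U),\kappa''_U)\le\poly\cdot(i+e^{-K/C}).
\end{equation}

\emph{Step 4: return to time zero.}
Let $\kappa(\ud y)\propto e^{r\|y\|^2/2}\kappa''(\ud y)$, so that $\kappa_{u,r}=\kappa''_u$.
Then $D_\kappa(r)$ equals $i$ plus the left side of \eqref{eq:all}.
Also $D_\kappa(0)<\infty$, because $I(X;Y)<\infty$ and $\kappa$ dominates a multiple of $\nu$.
Identity \eqref{eq:chain} shows that $D_\kappa(t)\le D_\kappa(0)$ for all $t$. With (F1), it then gives $D_\kappa(0)\le L^2rD_\kappa(0)+D_\kappa(r)$.
As $L^2r\le1/2$, Lemma~\ref{lm:delta}(i) yields $\Delta(X,Y)\le D_\kappa(0)\le2D_\kappa(r)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Assume $\theta\le1\le\bar r$, and take $K$ and $r$ as in Theorem~\ref{th:key}.
We first analyze one round, starting from a pair $(X,Y)$ with $\|Y\|\le L$ and $\Delta=\Delta(X,Y)<\infty$.
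Let $\kappa$ attain equality in Lemma~\ref{lm:delta}(i) for this pair, and put $m_t(u)=\E[Y\mid U_t=u]$.

We compare four laws of paths on $[0,\bar r]$, all started from $\Law(X)$. They are the law $\P$ of $U$, the law $\P^\kappa$, the law $\M$ with drift $m_t(U_t)$, and the law $\hat\M$ with drift $\hat m_j(U_{j\theta})$ on $[j\theta,(j+1)\theta)$.
The last one interpolates the algorithm.
The law $\M$ is Markov and has the same one-time marginals as $\P$ \citep[Corollary 3.7]{brunick}.

\emph{Step 1: progress of an exact round.}
We use the Pythagorean decomposition of \citet{shi}. Since $m_t(U_t)=\E[\bar m_t\mid U_t]$, identity \eqref{eq:chain} and (F3) give
\[
\Delta=\KL(\M,\P^\kappa)+\KL(\P,\M)+D_\kappa(\bar r).
\]
The last two terms add up to the divergence from $\Law(U,Y)$ to the law obtained by drawing a path from $\M$ and then $Y$ from $\kappa_{U_{\bar r},\bar r}$.
Under that law, $U_0$ and $Y$ are independent given $U_r$. By (F2),
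\begin{equation}\label{eq:progress}
\KL(\M,\P^\kappa)\le\Delta-I(X;Y\mid U_r).
\end{equation}

\emph{Step 2: regression and discretization errors.}
Let $t_0=j\theta$ with $j\ge1$, let $t\in(t_0,t_0+\theta]$, and put $Z=U_t-U_{t_0}$. We first work under $\P$.
Given $(U_{t_0},Y)$, the vector $Z$ is normal with mean $(t-t_0)Y$ and covariance $(t-t_0)I$.
Given $(U_t,X,Y)$, it is normal with mean $(t-t_0)(U_t-X)/t$ and covariance $((t-t_0)t_0/t)I$.
Comparing with centered normal laws in (F2) gives
\[
I(Y;Z\mid U_{t_0})\le L^2\theta/2,\qquad I(Y;Z\mid U_t)\le(\bar rL^2+d)/(2j).
\]
Comparing both regression functions with $\E[Y\mid U_{t_0},U_t]$ through (F1), we obtain
\[
\E\|m_t(U_t)-m_{t_0}(U_{t_0})\|^2\le2L^4\theta+2L^2(\bar rL^2+d)/j .
\]
Under both $\P$ and $\M$, the law of $(U_{t_0},U_t)$ has divergence at most $L^2\theta/2$ to the law with a driftless increment. So these two laws are within $L\sqrt\theta$ in total variation, and passing to $\M$ adds at most $4L^3\sqrt\theta$ to the last bound.
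For $j=0$ we use the trivial bound $4L^2$.
Summing with $\sum_{j<J}1/j\le2\sqrt J$, and using (F3) and \eqref{eq:risk}, we find
\[
\KL(\M,\hat\M)\le\tau^2:=\bar r\eta+CL^4d\,\bar r^2\sqrt\theta .
\]
In particular, $\M$ and $\hat\M$ are within $\tau$ in total variation.
All drifts are bounded by $L$. In formula (F3) for $\KL(\hat\M,\P^\kappa)$, we may therefore change the measure to $\M$ at a cost of $2L^2\bar r\tau$, and then change the drift to $m_t$ at a cost of $2L\sqrt{2\bar r}\,\tau$. Hence
\begin{equation}\label{eq:learned}
\KL(\hat\M,\P^\kappa)\le\KL(\M,\P^\kappa)+5L^2\bar r\tau .
\end{equation}

\emph{Step 3: the new pair.}
Completing the square shows that, under $\P^\kappa$, the law of $U_{\bar r}/\bar r$ given $U_0=x$ is $\tilde\kappa_x$, where $\tilde\kappa=\kappa*\cN(0,I/\bar r)$.
By Lemma~\ref{lm:delta}(i) and data processing, $\Delta(X,\hat U_{\bar r}/\bar r)\le\KL(\hat\M,\P^\kappa)$.

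The time average of the drift lies in the ball of radius $L$. So the projection $Y^+$ of $\hat U_{\bar r}/\bar r$ moves it by at most $\|X+B_{\bar r}\|_2/\bar r\le w:=\sqrt{2d/\bar r}$ in $L^2$.
Lemma~\ref{lm:delta}(ii), \eqref{eq:progress} and \eqref{eq:learned} give
\[
\Delta(X,Y^+)\le\Delta-I(X;Y\mid U_r)+\omega,\qquad\omega:=5L^2\bar r\tau+2w+2L\sqrt\tau .
\]
Under $\P$, the projection of $U_{\bar r}/\bar r$ is within $w$ of $Y$ in $L^2$. Its law is the same under $\M$, and is thus within $\tau$ of $\Law(Y^+)$ in total variation. Hence $\mathcal W_2(\Law(Y^+),\Law(Y))\le w+2L\sqrt\tau\le\omega$.

\emph{Step 4: iteration.}
Let $\Gamma=(LK)^C$ be the factor in Theorem~\ref{th:key}, and $\Delta_n=\Delta(X,Y^n)$. Then $\Delta_0\le2L$ and
\[
\Delta_{n+1}\le(1-1/\Gamma)\Delta_n+e^{-K/C}+\omega,\qquad\text{so}\qquad
\Delta_n\le2Le^{-n/\Gamma}+\Gamma(e^{-K/C}+\omega).
\]
Draw $\tilde Y$ from $Y^n$, independently of $X$ given $Y^n$, using an optimal coupling of $\Law(Y^n)$ with the prescribed terminal law.
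Then $\|Y^n-\tilde Y\|_2\le n\omega$, and Lemma~\ref{lm:delta}(ii) gives $\Delta(X,\tilde Y)\le\Delta_n+2n\omega$.

Take $K$ to be a large absolute multiple of $d+\log(L/\delta)$, so that $\Gamma e^{-K/C}\le\delta/4$. Take $n=\lceil\Gamma\log(8L/\delta)\rceil$.
It remains to ensure that $\omega\le\delta/(6n)$. This is achieved by choosing first $\bar r$, and then $1/\theta$ and $1/\eta$, to be sufficiently large fixed powers of $Ld/\delta$.
\end{proof}

\end{document}
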